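# Everyone or One: When Majority Vote Is the Most Likely Optimal Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

When annotators differ in reliability, the optimal way to aggregate their binary labels is a weighted vote. For $H$ annotators there are $2^{(1+o(1))H^2}$ such rules, and Majority Vote (MV) is only one of them. We ask which rule is most likely to be optimal for a randomly recruited pool. If the annotators' log-odds are uniform on an interval, or have any non-decreasing density, we prove that the unique answer is MV for every odd $H$. For a general positive Lipschitz density on a bounded interval, we determine the largest optimality probability up to a factor $e^{o(H)}$ and find a sharp transition. On one side, MV is the unique most likely optimal rule for all large odd $H$. On the other, following a single annotator is exponentially more likely to be optimal. For accuracies uniform on $[1/2,T_+]$, the transition occurs at $T_+\approx0.857$.

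## 1 INTRODUCTION

Crowdsourced labels are usually aggregated by MV. The benchmark for any aggregator is the oracle maximum a posteriori rule (oMAP), which knows the annotators' noise rates and the class distribution. Purificato et al. (2025) mapped the parameter region in which MV coincides with oMAP. For identical annotators with symmetric noise and balanced classes, the two always coincide. They showed that this survives uniform perturbations of the accuracies of size $O(1/H)$.

Under larger perturbations oMAP becomes a random rule. The parameter space splits into many regions, one for each weighted vote, and MV owns just one. It is natural to ask whether this region is the largest. Equivalently, if we must name the oracle's rule before learning anything about the individual annotators, is MV the best guess? We address two research questions.

- **RQ1:** *Is any aggregation rule optimal more often than MV?*
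  Not if the density of the log-odds is non-decreasing on a bounded range. For every odd $H$, every other rule is at most $2/3$ as likely to be optimal (Theorem 3.2). Under flat priors, MV remains the unique best guess when the class distribution is also unknown (Corollary 3.3).

- **RQ2:** *How does the answer depend on the population of annotators?*
  For large pools it depends on which of two explicit numbers is larger (Theorem 3.4). MV always wins when accuracies are bounded away from $1/2$ and $1$ and have a positive Lipschitz density on their range. This includes uniform perturbations of any fixed size within those limits (Corollary 3.5).

## 2 RELATED WORK

Nitzan and Paroush (1982) and Shapley and Grofman (1984) showed that the optimal rule weights each vote by its log-odds. Much later work concerns error rates or consistency, for example Li and Yu (2014) and Singer et al. (2026). We follow Purificato et al. (2025) in asking for agreement with oMAP on every vote profile.

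The closest work studies the probability that a named rule is optimal under random competences (Nitzan and Paroush, 1985; Berend and Harmse, 1993). For exponentially distributed log-odds, Sapir (1998) found that following the best expert is far more often optimal than MV. Berend and Sapir (2003) extended the calculation to restricted majority rules and balanced expert rules. Berend and Sapir (2006) studied the possible asymptotic behaviour of the expert and majority probabilities.

That literature treats small committees or particular families of rules, and it assumes that the ranking of the experts is at least partly known. We assume no ranking and compare all rules. Our evaluations for MV and for a single annotator are calculations of the same kind as theirs. The contribution is the upper bound on every competitor. We know of no earlier result identifying the maximiser for general $H$.

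The regions we study are chambers of a hyperplane arrangement. Their number is known asymptotically (Zuev, 1989; see also Hausmann, 2015). Mingard et al. (2019) determine how many inputs a random perceptron accepts, and study the probabilities of individual functions empirically. Kurz, Napel and Nohn (2014) and Kurz (2018) bound $\ell_1$ distances between weight vectors associated with one voting game. Lemma A.2(a) is a version of their bound, and Lemma A.2(b) refines that idea. Ordering voters into groups of interchangeable members is classical (Taylor and Zwicker, 1999).

## 3 THE MOST LIKELY OPTIMAL RULE

**Notation.** Labels and votes take values in $\{\pm1\}$. Given the true label, the annotators vote independently. Annotator $h$ is correct with probability $T_h\in(1/2,1)$ on either class and has *weight* $w_h=\log\frac{T_h}{1-T_h}$. Classes are balanced except in Section 3.2, so oMAP sends the vote profile $x$ to $\operatorname{sign}(w\cdot x)$.

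We write $\mathrm{SA}(x)=x_1$ for the rule that follows a single annotator chosen in advance. We put $B(n)=\binom{n}{\lfloor n/2\rfloor}$, and write $H=2m+1$ when $H$ is odd.

**Problem statement.** A *rule* is a map $f:\{\pm1\}^H\to\{\pm1\}$. Its optimality region and optimality probability are
$$K_f=\{w\in(0,\infty)^H: f(x)\,(w\cdot x)>0\text{ for all }x\},\qquad \pi(f)=\mathbb P(w\in K_f).$$
The random vector $w$ always has a density, so ties have probability zero. We seek the rule that maximises $\pi$. Only rules with $K_f\ne\emptyset$ matter, and these are odd and monotone.

Two annotators are *interchangeable* for $f$ if swapping their votes never changes $f$. This is an equivalence relation, and we call its classes the *tiers* of $f$. MV is the only such rule with one tier. Its region has the following standard description.

**Lemma 3.1 (Optimality region of MV).** *For odd $H$, $w\in K_{\rm MV}$ if and only if $\sum_h|w_h-u|<u$ for some $u$. One may take $u$ to be the median weight.*

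*Proof.* The inequality gives $|w\cdot x-u\sum_hx_h|<u$, so $w\cdot x$ has the sign of the odd integer $\sum_hx_h$. Conversely, on $K_{\rm MV}$ the $m+1$ lightest annotators outweigh the $m$ heaviest. This is the stated inequality at the median. ∎

### 3.1 Exact comparison for non-decreasing densities

**Theorem 3.2 (MV has the largest optimality probability).** *Let $f$ have tiers of sizes $n_1,\dots,n_s$.*

*(i) Let $H$ be odd. Suppose $w$ has a density on $[0,b]^H$ that is invariant under permutations and non-decreasing in each coordinate. Then*
$$\pi(f)\le\frac{B(n_1)\cdots B(n_s)}{B(H)}\,\pi(\mathrm{MV}).$$
*In particular, $\pi(f)\le\frac23\pi(\mathrm{MV})$ for every $f\neq\mathrm{MV}$.*

*(ii) If $w$ is uniform on $[0,b]^H$, then for every $H$,*
$$\pi(f)\le \frac{B(n_1)\cdots B(n_s)}{H!}.$$
*For odd $H$ equality holds for MV, so $\pi(\mathrm{MV})=1/(m!\,(m+1)!)$.*

Part (i) covers independent weights uniform on any interval $[a,b]\subset[0,\infty)$. Part (ii) has a geometric reading. For odd $H$, the hyperplanes $\pm w_1\pm\dots\pm w_H=0$ cut the cube into $2^{(1+o(1))H^2}$ pieces, and the largest is the one containing the main diagonal.

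The proof, in Appendix A.1, finds one linear inequality that confines the sorted part of $K_f$ to a simplex. It then maps this simplex into the region of MV without decreasing any weight.

### 3.2 Extension to even pools and unknown class distribution

For class probabilities $\nu_+$ and $\nu_-$, oMAP is $\operatorname{sign}(\theta+w\cdot x)$ with $\theta=\log(\nu_+/\nu_-)$. Biased rules, such as quota rules, now compete as well.

**Corollary 3.3 (Flat priors).** *Let $w$ be uniform on $[0,b]^H$.*

*(i) For even $H$ and balanced classes, $\max_f\pi(f)=B(H-1)/H!$. The maximum is attained by discarding one annotator and applying MV to the others.*

*(ii) Let $H\ge3$ be odd, and let $\theta$ be uniform on $[-b,b]$ and independent of $w$. Then MV is the unique rule most likely to equal oMAP. Its probability is $B(H)/(H+1)!$.*

The proof is in Appendix A.2.

### 3.3 Beyond non-decreasing densities

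Highly reliable annotators are often rarer than mediocre ones, so we now drop monotonicity. Let the weights be independent with a common density $p$. We assume that $p$ vanishes outside $[a,b]$, where $0\le a<b<\infty$, and is positive and Lipschitz on $[a,b]$. Define
$$\Lambda_{\rm MV}=2\max_u\,u\,p(u),\qquad \Lambda_{\rm SA}=b\,p(0),\qquad \Lambda=\max\{\Lambda_{\rm MV},\Lambda_{\rm SA}\}.$$

**Theorem 3.4 (Everyone or one).** *Let $H\to\infty$ through odd values.*

*(i) We have*
$$\big(H!\,\pi(\mathrm{MV})\big)^{1/H}\to\Lambda_{\rm MV},\qquad \big(H!\,\pi(\mathrm{SA})\big)^{1/H}\to\Lambda_{\rm SA},\qquad \big(H!\,\max_f\pi(f)\big)^{1/H}\to\Lambda .$$

*(ii) If $\Lambda_{\rm MV}>\Lambda_{\rm SA}$, then*
$$\limsup_{H}\ \max_{f\ne\mathrm{MV}}\frac{\pi(f)}{\pi(\mathrm{MV})}\le\max\Big\{\frac12,\frac{\Lambda_{\rm SA}}{\Lambda_{\rm MV}}\Big\}<1 .$$
*Hence MV is the unique maximiser of $\pi$ for all large odd $H$.*

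By part (i), no sub-committee or graded weighting improves on the better of the two extreme rules at the exponential scale. If $\Lambda_{\rm SA}>\Lambda_{\rm MV}$, then SA beats MV by an exponential factor. The condition in part (ii) is therefore sharp, apart from the case of equality. It holds automatically when $a>0$, since then $\Lambda_{\rm SA}=0$. The proof is in Appendices A.3–A.5.

### 3.4 Uniformly perturbed accuracies

With symmetric noise, the perturbation model of Purificato et al. (2025) draws the accuracies independently and uniformly from an interval $[T_-,T_+]$. Let $v\approx1.5434$ be the positive solution of $v\tanh(v/2)=1$, and define $T_c\approx0.857$ by
$$\log\frac{T_c}{1-T_c}=2\Big(v-\frac1v\Big).$$

**Corollary 3.5 (Transition for uniform accuracies).** *Fix $1/2\le T_-<T_+<1$. If $T_->1/2$ or $T_+<T_c$, then MV is the unique most likely optimal rule for all large odd $H$. If $T_-=1/2$ and $T_+>T_c$, then $\pi(\mathrm{SA})/\pi(\mathrm{MV})$ grows exponentially.*

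*Proof.* Here $p(u)\propto\cosh^{-2}(u/2)$ on $[a,b]$. If $T_->1/2$, then $a>0$ and Theorem 3.4(ii) applies. Otherwise
$$\frac{\Lambda_{\rm MV}}{\Lambda_{\rm SA}}=\frac2b\,\max_{0\le u\le b}\frac{u}{\cosh^{2}(u/2)}.$$
The maximised function increases up to $u=v$, where it equals $v-1/v$, and then decreases. For $b\le v$ the ratio is at least $2(1-v^{-2})>1$. For $b\geq v$ it equals $2(v-1/v)/b$. Now apply Theorem 3.4. ∎

## 4 A WORKED EXAMPLE

Take $H=5$ and $w$ uniform on a cube. Sort the weights decreasingly and put $d_j=w_j-w_{j+1}$, with $w_6=0$. There are 81 rules, of seven types up to relabelling.

The conditions below are scale invariant, so the $d_j$ may be replaced by independent standard exponentials. The entries then follow from $\mathbb P(d_i>\sum_{j\ne i}c_jd_j)=\prod_{j\neq i}(1+c_j)^{-1}$.

| Type | Condition | Probability of the type | Rules | $120\,\pi(f)$ |
|---|---|---|---|---|
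| $(1,1,1,1,1)$ | $d_5>d_1+2d_2+d_3$ | $1/12$ | 1 | **10** |
| $(1,1,1,0,0)$ | $d_3>d_1+d_5$ | $1/4$ | 10 | 3 |
| $(2,2,1,1,1)$ | $0<d_5-d_1-d_3<2d_2$ | $1/6$ | 10 | 2 |
| $(3,2,2,1,1)$ | $d_1,d_3,d_5$ form a triangle | $1/4$ | 30 | 1 |
| $(2,1,1,1,0)$ | $0<d_1-d_3-d_5<2d_4$ | $1/6$ | 20 | 1 |
| $(3,1,1,1,1)$ | $d_5<d_1-d_3-2d_4<3d_5$ | $1/24$ | 5 | 1 |
| $(1,0,0,0,0)$ | $d_1>d_3+2d_4+3d_5$ | $1/24$ | 5 | 1 |

MV is more than three times as likely to be optimal as any other rule. It is not the most likely *type*. Someone who knows the ranking can choose the right rule within a type, and would not choose MV. This is how our question differs from the one studied by Sapir (1998).

## 5 DISCUSSION AND CONCLUSION

Exact optimality of MV is fragile: in a heterogeneous pool its probability decays like $\Lambda_{\rm MV}^H/H!$. For a wide range of populations, however, every other fixed rule is less likely still to be optimal. For large pools, the exception is a population with enough nearly uninformative annotators, and Theorem 3.4 says how many are enough.

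**Limitations.** We treat binary tasks with symmetric noise, and we compare probabilities of exact optimality rather than error rates. When $\Lambda_{\rm SA}>\Lambda_{\rm MV}$, we show that SA attains the maximum only up to a factor $e^{o(H)}$. We do not identify the maximiser when $\Lambda_{\rm SA}=\Lambda_{\rm MV}$. Theorem 3.4(ii) gives no explicit bound on how large $H$ must be.

## A Proofs

### A.1 Proof of Theorem 3.2

We first order the tiers. Suppose swapping the votes of $i$ and $j$ changes $f$ on some profile. The swap changes $w\cdot x$ by $\pm2(w_i-w_j)$, so $w_i-w_j$ has constant sign on $K_f$. Also, $K_f$ is invariant under permutations within tiers. Hence no annotator's weight lies between two weights of another tier, and the tiers are strictly ordered by weight, in the same way throughout $K_f$.

Number the annotators so that the tiers are consecutive blocks, heaviest first. Up to a null set, $K_f$ consists of $\prod_tn_t!$ permuted copies of
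$$K_f^\downarrow=K_f\cap\{w_1>\dots>w_H\}.$$
Put $d_j=w_j-w_{j+1}$, with $w_{H+1}=0$. For a profile $x$, define the *heights* $S_j=x_1+\dots+x_j$, with $S_0=0$. Summation by parts gives $w\cdot x=\sum_jS_jd_j$.

**Lemma A.1 (One spacing dominates).** *Some tier of $f$ has odd size. Moreover, there are an index $i$ and integers $c_j\ge0$, $j\ne i$, such that*
$$d_i>\sum_{j\ne i}c_jd_j\ \text{ on }K_f^\downarrow,\qquad \prod_{j\ne i}(1+c_j)=\prod_t\lfloor n_t/2\rfloor!\,\lceil n_t/2\rceil!,\tag{1}$$
*and $c_j\le\min(j,H-j-1)$ for $j<i$.*

*Proof.* Call the last index of a tier an *end*. The value $f(x)$ depends only on the heights at the ends. Consider the assignments giving height $0$ to each even end and height $\pm1$ to each odd end. Each is realised by a profile, since the height must change by $\pm1$ across an odd tier and by $0$ or $\pm2$ across an even tier.

Negating an assignment negates $f$. So there is an odd end, and therefore an odd tier. There are also two assignments that differ at just one odd end $i$ and have different values of $f$.

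Raising the height at $i$ from $-1$ to $1$ either moves a positive vote to a heavier tier or, if $i=H$, turns a negative vote positive. Both increase $w\cdot x$. Hence $f=1$ on the assignment with height $1$ at $i$. Keep this assignment and negate the other. We now have two assignments with $f=1$, both of height $1$ at $i$, and with opposite heights at every other end.

Realise them by profiles $x,x'$ in which the negative votes come first within each tier. Suppose a tier of size $n$ is entered at height $\alpha$ and left at height $\beta$. After $l$ of its votes the height is $-\min(l-\alpha,\,n-l-\beta)$. So at its $l$-th index $j$, for $1\le l<n$,
$$-(S_j+S_j')=\min\{2l-\alpha-\alpha',\ \ 2(n-l)-\beta-\beta',\ \ n-\alpha-\beta',\ \ n-\alpha'-\beta\}.$$
Here $\alpha+\alpha'=2$ for the tier immediately after $i$, and $\beta+\beta'=2$ for the tier ending at $i$. In all other cases these sums vanish.

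Put $c_j=\min(l-1,n-l)$ in the tier immediately after $i$, and $c_j=\min(l,n-l-1)$ in every other tier. The first two terms of the minimum are at least $2c_j$. The last two are at least $n-2\ge2c_j-1$. Since $S_j+S_j'$ is even, it follows that $S_j+S_j'\le-2c_j$. Put $c_j=0$ at ends other than $i$. Then on $K_f^\downarrow$,
$$0<w\cdot x+w\cdot x'\le2d_i-2\sum_{j\ne i}c_jd_j .$$
With either formula, a tier of size $n$ contributes $\lfloor n/2\rfloor!\,\lceil n/2\rceil!$ to the product. The bound for $j<i$ follows from the second formula. ∎

Define a linear map $Y_f:w\mapsto y$ by
$$y_j=(1+c_j)d_j\quad(j\ne i),\qquad y_i=d_i-\sum_{j\ne i}c_jd_j .$$
It sends $K_f^\downarrow$ into the positive orthant, has determinant $\prod_{j\neq i}(1+c_j)$, and satisfies $\sum_jy_j=w_1$.

For MV we have $i=H$ and coefficients $c_j^*=\min(j,H-j-1)$. Inequality (1) then says that the $m+1$ lightest annotators outweigh the $m$ heaviest. So $Y_{\rm MV}$ maps $K_{\rm MV}^\downarrow$ *onto* the positive orthant.

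**Part (ii).** The simplex $\{y>0:\sum_jy_j\le b\}$ has volume $b^H/H!$. Therefore
$$\pi(f)\le\frac{\prod_tn_t!}{H!\,\det Y_f}=\frac{\prod_tB(n_t)}{H!},$$
with equality for MV.

**Part (i).** For $w\in K_f^\downarrow$, let $w'=Y_{\rm MV}^{-1}Y_fw\in K_{\rm MV}^\downarrow$. Then $w_1'=w_1$, and the spacings of $w'$ are $d_l'=y_l/(1+c_l^*)$ for $l<H$.

For $l<i$ we have $d'_l\le d_l$, because $c_l\le c_l^*$. For $i\le j<H$,
$$\sum_{l\le j}d_l'\le\sum_{l\le j}y_l=\sum_{l\le j}d_l-\sum_{l>j}c_ld_l\le\sum_{l\le j}d_l .$$
Hence $w_j\le w_j'\le w_1$ for all $j$. The map keeps points of the cube in the cube and does not decrease the density. Changing variables gives
$$\frac{\pi(f)}{\prod_tn_t!}\le\frac{\det Y_{\rm MV}}{\det Y_f}\cdot\frac{\pi(\mathrm{MV})}{H!},$$
which is the stated bound.

Vandermonde's identity gives $B(j)B(k)<B(j+k)$ for $j,k\ge1$. If $f\neq\mathrm{MV}$, we can therefore merge its tiers into two groups, of even size $j\ge2$ and odd size $k$, without decreasing the product. Two terms of the same identity give
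$$B(H)\ge B(j)B(k)\Big(1+\frac{j}{j+2}\Big)\ge\frac32B(j)B(k).\qquad∎$$

### A.2 Proof of Corollary 3.3

**Part (i).** Since $H$ is even, Lemma A.1 gives at least two odd tiers, say of sizes $j$ and $k$. For odd $n$, the ratio $B(n+2)/B(n)=4(n+2)/(n+3)$ is strictly increasing. So $B(j)B(k)\le B(j+k-1)$, with equality only if $\min(j,k)=1$. Merging in any other tiers gives $\prod_tB(n_t)\le B(H-1)$, with equality only for tier sizes $1$ and $H-1$. Theorem 3.2(ii) now gives the upper bound.

Scale so that $b=1$. MV on the first $H-1$ annotators is optimal exactly when $w_H$ is smaller than its least winning margin. For each ordering of those annotators, that margin is the last coordinate of $Y_{\rm MV}$, whose integral over the simplex is $1/H!$. Summing over orderings and dividing by the determinant gives $B(H-1)/H!$.

**Part (ii).** Regard the class prior as an extra annotator with weight $|\theta|$ and vote $\sigma=\operatorname{sign}\theta$. Extend $f$ to an odd rule $f^\sigma$ on $H+1$ votes by $f^\sigma(\sigma,x)=f(x)$. The probability that $f$ equals oMAP is $\frac12(\pi(f^+)+\pi(f^-))$.

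If $f$ is not odd, a profile with $f(x)=f(-x)$ determines $\sigma$. One term then vanishes, and part (i) bounds the probability by $\frac12B(H)/(H+1)!$.

If $f$ is odd, then $f^+=f^-$ ignores the extra annotator. The probability is at most $B(H)/(H+1)!$, and MV attains this value. Equality requires tier sizes $1$ and $H$. If the extra annotator forms the singleton tier, then $f=\mathrm{MV}$. Otherwise $f$ follows one annotator, and its probability is only $1/(H+1)!$. ∎

### A.3 Volume estimates

From now on, $C$ and the constants in $O(\cdot)$ depend only on $p$. The symbol $\mathrm{poly}$ denotes a polynomial in $H$. It may depend on $p$ and on the small parameters in use, but not on $f$.

The *signed sums* of a set $R$ of annotators are the numbers $\sum_{h\in R}\pm w_h$. We use repeatedly that an $\ell_1$ ball of radius $\delta$ in $\mathbb R^n$ has volume $(2\delta)^n/n!$.

**Lemma A.2 (Regions are thin).**

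*(a) The set $K_f\cap[0,b]^H$ lies within $\ell_1$ distance $2b$ of a line through the origin.*

*(b) Fix $w_R$. Suppose each point of $[-2M,2M]$ lies between two signed sums of $R$ that differ by at most $2\varepsilon$. Then $\{v\in[0,M]^{R^c}:(w_R,v)\in K_f\}$ lies within $\ell_1$ distance $2\varepsilon$ of a line through the origin.*

*(c) For $n\le H$, the points of $[0,b]^n$ within $\ell_1$ distance $\delta$ of a line form a set of volume at most $\mathrm{poly}\cdot(2\delta)^n/n!$.*

*Proof.* For (a) and (b), fix a point $v^0$ of the set and let $v$ be another. By duality,
$$\min_\lambda\|v-\lambda v^0\|_1=\max\{v\cdot z:\ \|z\|_\infty\le1,\ v^0\cdot z=0\}.$$
The maximum is attained at a vertex $z$, which has at most one coordinate other than $\pm1$. Round that coordinate down and up to obtain profiles $z^-$ and $z^+$. Then $z$ is a convex combination of $z^-$ and $z^+$.

In (a), $v^0\cdot z^-<0$. Hence $v\cdot z^-<0$, and so $v\cdot z\le2b$.

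In (b), $|v^0\cdot z^\pm|\le2M$. Since $v$ and $v^0$ give the same rule, $v\cdot z^\pm$ and $v^0\cdot z^\pm$ lie on the same side of every signed sum of $R$. They therefore differ by at most $2\varepsilon$. By convexity, $v\cdot z=(v-v^0)\cdot z\le2\varepsilon$.

For (c), place points at $\ell_1$ spacing $\delta/n$ along the relevant segment of the line. There are polynomially many, and the balls of radius $\delta(1+1/n)$ around them cover the set. ∎

Let $Z_R$ be the projection of $K_f\cap[0,b]^H$ to the coordinates in $R$. Parts (a) and (c) give
$$\mathbb P(w_R\in Z_R)\le\mathrm{poly}\cdot C^{|R|}/|R|!.\tag{2}$$

Define the *spread* of a set $G$ of annotators by $D(G)=\min_u\sum_{h\in G}|w_h-u|$. The minimum is attained at a median. Pair the heaviest member of $G$ with the lightest, the second heaviest with the second lightest, and so on. Then $D(G)$ is the sum of the differences within these pairs.

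The next lemma says that once enough spread has been revealed, the remaining weights have very little freedom. Its setting is as follows.

- The intervals $I_0=[0,\varepsilon],I_1,\dots,I_N$ have length $\varepsilon$, and $N$ is independent of $H$.
- The annotators $G=\{1,\dots,g\}$ are partitioned into groups $G_0,\dots,G_N$, and $R=G^c$.
- $Q$ is the event that $w_h\in I_t$ whenever $h\in G_t$.

Given $\gamma>0$, and writing $[j]=\{1,\dots,j\}$, put
$$\tau_j=\sum_{h\in G_0\cap[j]}w_h+\sum_{t\ge1}D(G_t\cap[j]),\qquad
\lambda_h=\begin{cases}(\gamma+3\varepsilon)\sup_{I_0}p,&h\in G_0,\\ 2(\gamma+3\varepsilon)\sup_{I_t}p,&h\in G_t,\ t\ge1.\end{cases}$$
Let $\kappa$ be the first $j$ with $\tau_j\ge\gamma+2\varepsilon$, or $g$ if there is none. A *ladder* is a set of annotators whose weights are each at most $\gamma$ and total at least $3b$.

**Lemma A.3 (Stopping bound).** *Fix $w_R\in[a,b]^R$. Suppose that either $R$ contains a ladder, or $G=G_0$ and $\gamma=b$. Then*
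$$\mathbb P(w\in K_f,\ Q,\ \kappa=j\mid w_R)\le\mathrm{poly}\cdot\frac{\lambda_1\cdots\lambda_j}{j!}\cdot\frac{(C\varepsilon)^{g-j}}{(g-j)!}.$$

*Proof.* On $Q$, each increment of $\tau$ is at most $\varepsilon$. So $\kappa=j$ implies $\tau_j\le\gamma+3\varepsilon$. Fix the identity and weight of a median of each nonempty $G_t\cap[j]$ with $t\ge1$, at polynomial cost. The other coordinates in $[j]$ lie in an $\ell_1$ ball of radius $\gamma+3\varepsilon$. Those in $G_0$ are centred at zero and positive, so each loses a factor $2$ in volume. Multiplying by the density bounds gives the factor $\mathrm{poly}\cdot\lambda_1\cdots\lambda_j/j!$.

Now suppose $j<g$, and fix $w_1,\dots,w_j$ with $\tau_j\ge\gamma+2\varepsilon$. Pair the members of each $G_t\cap[j]$, $t\geq1$, as above, and give the two members of each pair opposite votes. Reverse these pairs, and the votes in $G_0\cap[j]$, one at a time. Their joint contribution can be moved from $-\tau_j$ to $\tau_j$ in steps of at most $2\varepsilon$. Sign the other members of $R\cup[j]$, except the ladder, greedily so that their sum lies in $[-b,b]$.

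If there is a ladder, adding its votes and flipping them one at a time moves this sum across $[-2b,2b]$ in steps of at most $2\gamma$. Since $\tau_j\ge\gamma$, the small steps fill these gaps. So Lemma A.2(b) applies to $R\cup[j]$ with $M=b$. In the other case, $\tau_j\ge b+2\varepsilon$ and the remaining weights are at most $\varepsilon$, so it applies with $M=\varepsilon$. Lemma A.2(c) then gives the last factor. ∎

### A.4 Proof of Theorem 3.4(i)

**The two named rules.** The function $\log p$ is Lipschitz on $[a,b]$. So if $w\in[a,b]^H$, $u\in[a,b]$ and $\sum_h|w_h-u|<u$, the density at $w$ is within a constant factor of $p(u)^H$. Choosing the median annotator in Lemma 3.1 gives
$$\pi(\mathrm{MV})\le CH\int_a^bp(u)\frac{(2up(u))^{H-1}}{(H-1)!}\,du\le\mathrm{poly}\cdot\frac{\Lambda_{\rm MV}^H}{H!}.$$
Conversely, fix $u\in(a,b)$ and let $\delta=\min(u-a,b-u)$. At most a fraction $H(1-\delta/u)^H=o(1)$ of the ball $\sum_h|w_h-u|<u$ lies outside $[a,b]^H$. Hence $\pi(\mathrm{MV})\ge C^{-1}(2up(u))^H/H!$ for large $H$. Optimising over $u$ gives the first limit.

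The region of SA is $w_1>\sum_{h>1}w_h$. If $a>0$, it has probability zero for large $H$. If $a=0$, its volume in the cube is $b^H/H!$, and the density there is within a constant factor of $p(0)^{H}$. This gives the second limit.

**All rules.** Fix a small $\varepsilon$ and put $I_t=[t\varepsilon/2,\ t\varepsilon/2+\varepsilon]$ for $0\le t\le 2b/\varepsilon$. A *box* is a product of $H$ of these intervals.

We claim that $K_f\cap[0,b]^H$ is covered by polynomially many boxes. By Lemma A.2(a), each of its points is within $\ell_1$ distance $2b$ of a point on a fixed line, and the latter has sup norm at most $3b$. The two points differ by more than $\varepsilon/8$ in at most $16b/\varepsilon$ coordinates. Round the point on the line to one of $O(1/\varepsilon)$ positions, with sup-norm error at most $\varepsilon/8$. Every non-exceptional coordinate is then confined to an interval of length $\varepsilon/2$, and hence to a specified $I_t$. There are polynomially many choices for the exceptional coordinates and their intervals. This proves the claim.

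Fix one box, and group the annotators according to their intervals. Let $L=\lceil6b/\varepsilon\rceil$. Move into $R$ every group with $t\ge1$ that has fewer than $L$ members.

- If some group with $t\ge1$ remains, take the lowest one, move $L$ of its members into $R$, and let $\gamma$ be the right endpoint of its interval. These members form a ladder.
- Otherwise, put $\gamma=b$.

In both cases $|R|$ is bounded independently of $H$, and Lemma A.3 applies after renumbering.

For $h\in G_t$ with $t\ge1$, every $u\in I_t$ satisfies $\gamma\le u+\varepsilon$. Hence $\lambda_h\le\Lambda_{\rm MV}+O(\varepsilon)$. For $h\in G_0$ we have $\lambda_h\le\Lambda_{\rm SA}+O(\varepsilon)$. Summing over $j$ gives
$$\mathbb P(w\in K_f\cap\text{box})\le\frac{\mathrm{poly}}{g!}\sum_{j}\binom gj\lambda_1\cdots\lambda_j(C\varepsilon)^{g-j}\le\mathrm{poly}\cdot\frac{(\Lambda+O(\varepsilon))^H}{H!}.\tag{3}$$
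Sum over the boxes, let $H\to\infty$, and then let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 3.4(ii)

Now $\Lambda=\Lambda_{\rm MV}>\Lambda_{\rm SA}$. Call $u_*$ a *peak* if $2u_*p(u_*)=\Lambda$. Every peak is at least $\Lambda/(2\max p)>0$.

Fix a sufficiently small $\eta>0$ and put $\zeta=\eta^{1/9}$. Call an event *negligible* if its probability is at most $e^{-cH}\Lambda^H/H!$ for large $H$, uniformly in $f$, for some $c=c(p,\eta)>0$. By part (i), a union of polynomially many negligible events has probability $o(\pi(\mathrm{MV}))$.

Steps 1–3 show that any serious competitor has bounded integer weights, almost all equal to $1$. Step 4 compares such a rule with MV.

**Step 1: almost all weights lie near one peak.** Use the boxes of Appendix A.4. Call $h\in G$ *efficient* if $\lambda_h>(1-\xi)\Lambda$. We choose $\xi<1/2$ small in terms of $\eta$, and then $\varepsilon$ much smaller than $\xi\eta$.

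No member of $G_0$ is efficient, since $\Lambda_{\rm SA}<\Lambda$. If $h\in G_t$ is efficient and $u$ maximises $p$ on $I_t$, then
$$\gamma-\varepsilon\le u\le\frac{\gamma+3\varepsilon}{1-\xi},\qquad 2up(u)\ge(1-\xi)\Lambda-O(\varepsilon).$$
The first relation puts all efficient intervals close to $\gamma$. By compactness, the second puts them close to a peak. So they all lie in $U=[u_*-\eta,u_*+\eta]$ for a single peak $u_*$, which may depend on the box.

Bound $\lambda_h$ by $\bar\lambda_h=(1-\xi)\Lambda$ if $h$ is inefficient, and by $\bar\lambda_h=\Lambda+C\varepsilon$ otherwise. Since $\bar\lambda_h\ge\Lambda/2$, the sum in (3) is at most $(1+O(\varepsilon))^g\prod_h\bar\lambda_h$. If more than $\eta H/2$ annotators are inefficient, the part of $K_f$ in the box is therefore negligible.

Up to negligible events, $K_f$ is thus covered by polynomially many events $\{w_J\in U^J\}$ with $|J|\ge(1-\eta)H$. In Steps 2 and 3 we work within $K_f$ and one such event.

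**Step 2: almost all annotators lie in one tier.** Apply Lemma A.3 afresh, with $\varepsilon=2\eta$, $I_1=U$ and $\gamma=u_*+\eta$. Take $O(1)$ members of $J$ as a ladder, and let $G=G_1$ be the rest of $J$. Then $|R|\le2\eta H$ and $\lambda_h\le\Lambda(1+O(\eta))$.

Let $G'$ consist of the first $\lfloor(1-2\sqrt\eta)H\rfloor$ members of $G$. By the lemma and (2), the part where $\kappa\le|G'|$ has probability at most
$$\mathrm{poly}\cdot\frac{\Lambda^H}{H!}\,e^{O(\eta\log(1/\eta))H}\sum_{l\ge\sqrt\eta H}\binom gl(C\eta)^l .$$
Each summand is at most $(eC\sqrt\eta)^l\le e^{-\sqrt\eta H}$, so this part is negligible. On the rest, $D(G')<u_*+5\eta$.

For a set $I$ of annotators and $s\in[1/2,2]$, define
$$E(I,s)=\{w_I\in U^I,\ D(I)\le su_*,\ w_{I^c}\in Z_{I^c}\}.$$
Suppose $|I|\ge(1-\delta)H$ with $\eta\le\delta\le1/2$. Fixing a median of $I$, and using the volume of an $\ell_1$ ball together with (2), gives
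$$\mathbb P(E(I,s))\le\mathrm{poly}\cdot s^H\,e^{O(\delta\log(1/\delta))H}\,\frac{\Lambda^H}{H!}.\tag{4}$$

The remaining part of $K_f$ lies in $E=E(G',1+5\eta/u_*)$, which is invariant under permutations of $G'$. The distinct rules obtained from $f$ by these permutations have disjoint regions, and each region meets $E$ in the same probability. Because tiers are strictly ordered, a permutation fixes $f$ only if it preserves every tier. The number of distinct rules is therefore the multinomial coefficient of the partition of $G'$ into tiers.

Suppose no tier contains more than $|G'|-\eta^{1/4}H$ members of $G'$. Then some union of parts has size between $\eta^{1/4}H$ and $|G'|-\eta^{1/4}H$, so the coefficient is at least $2^{\eta^{1/4}H}$. Dividing (4), with $\delta=3\sqrt\eta$, by this number shows that $K_f\cap E$ is negligible.

Otherwise, fix a set $I\subset G'$ inside one tier, with $|I|$ even and $|I|\ge(1-2\eta^{1/4})H$. By (4), $E(I,1-\eta^{1/8})$ is negligible. We may therefore assume that
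$$D:=D(I)>(1-\eta^{1/8})u_* .$$

**Step 3: the rule has integer weights.** Take a point $w\in K_f\cap[a,b]^H$ that survives Steps 1 and 2. Let $u\in U$ be a median of $w_I$, and now write $R=I^c$. Pair the members of $I$ as in the definition of spread, so that each pair straddles $u$.

Let $s$ be an even integer with $|s|\le|I|/2$. The $|s|/2$ pairs with the smallest differences have total difference at most $|s|D/|I|$. Let both members of each such pair vote $\operatorname{sign}s$. Their contribution is within $|s|D/|I|$ of $su$. In every other pair, let the heavier member vote $+1$ and the lighter $-1$, or do the reverse throughout. This gives two profiles on $I$ with vote sum $s$, whose weighted sums are respectively
$$\text{at least }\ su+\Big(1-\frac{2|s|}{|I|}\Big)D\qquad\text{and at most }\ su-\Big(1-\frac{2|s|}{|I|}\Big)D.\tag{5}$$

Given a profile $x_R$, choose an even $s$ with $|w_R\cdot x_R+su|\le u$. Then $|s|=O(\eta^{1/4})H$. Since $I$ lies in one tier, $f$ takes the same value on the two completions in (5). Hence
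$$|w_R\cdot x_R+su|\ge(1-O(\eta^{1/8}))u.$$
So $w_R\cdot x_R/u$ is within $O(\eta^{1/8})$ of an odd integer $t(x_R)$.

Changing $x_h$ from $-1$ to $1$ changes $t$ by an even integer within $O(\eta^{1/8})$ of $2w_h/u$. This integer, $2k_h$ say, cannot depend on the other votes. Since $t(-x_R)=-t(x_R)$, we obtain $t(x_R)=\sum_{h\in R}k_hx_h$. Put $k_h=1$ for $h\in I$.

By (5), $f=\pm1$ when the vote sum on $I$ is $-t(x_R)\pm1$. Monotonicity now gives
$$f(x)=\operatorname{sign}(k\cdot x),\qquad \|w-u_*k\|_\infty\le\zeta .$$
Here the $k_h$ are integers in $[0,A]$ for an integer $A$ depending only on $p$. Their sum is odd, and at most $\zeta H$ of them differ from $1$.

These properties determine $k$ from $f$. Indeed, take two such vectors, and let $I'$ be the set on which both equal $1$. For any profile off $I'$, the least vote sum on $I'$ that gives $f=1$ is $1-\sum_{h\notin I'}k_hx_h$. This holds for both vectors, so they agree.

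We conclude that either $K_f$ is negligible, or there is one vector $k$ such that, up to a negligible event, $K_f$ is contained in
$$W=\{w\in K_f\cap[a,b]^H:\ \|w-u_*k\|_\infty\le\zeta\text{ for some peak }u_*\}.$$

**Step 4: comparison with MV.** Let $r_0$ and $r_+$ count the entries with $k_h=0$ and $k_h\ge2$ respectively. Put $r=r_0+r_+$ and $n=H-r$. For $f\ne\mathrm{MV}$ we have $1\le r\le\zeta H$.

Write the weights with $k_h=1$ as $z_1>\dots>z_n$, and put $d_j=z_j-z_{j+1}$. Define
$$q=m-(A+1)r,\qquad \bar c=m-(4A+2)r,\qquad \delta_h=w_h-k_hz_{q+1}\quad(k_h\ne1).$$
On $W$ we have $|\delta_h|=O(\zeta)$, and $\delta_h>0$ when $k_h=0$. Split $W$ into at most $n!\,2^{r_+}$ pieces according to the order of the $n$ annotators and the signs of the $\delta_h$. We map each piece injectively into $K^\downarrow_{\rm MV}$.

*An inequality on the piece.* For $k_h\ne1$, put $x_h=-\operatorname{sign}\delta_h$, and let $t=\sum_{k_h\neq1}k_hx_h$, so that $|t|\le Ar$. Among the other $n$ annotators, let the heaviest $(n+t-1)/2$ vote $-1$ and the rest vote $1$. This number is an integer in $[q,n-q]$. Then $k\cdot x=1$, so
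$$0<w\cdot x=\sum_{j\le n}z_jx_j+tz_{q+1}-\sum_{k_h\neq 1}|\delta_h| .$$
Sum by parts. The coefficient of $z_n$ is $1$. The coefficient of $d_j$ is $-j$ for $j\le q$, and $-(n-j-1)$ for $n-q\le j<n$. For the $(2A+1)r$ indices in between, it is at most $-q+(2A+1)r+Ar=-\bar c$. Hence
$$z_n>X+\bar c\,P+\sum_{k_h\neq1}|\delta_h|,\tag{6}$$
where
$$X=\sum_{j\le q}jd_j+\sum_{j=n-q}^{n-1}(n-j-1)d_j,\qquad P=\sum_{q<j<n-q}d_j\le2\zeta .$$

*The map.* Define a decreasing vector $w'\in\mathbb R^H$ whose $H-1$ consecutive differences are, in order:

1. $d_1,\dots,d_q$;
2. the $r$ numbers $|\delta_h|/(m+1)$, in order of index;
3. $\bar c\,d_j/(m+1)$ for $q<j<n-q$;
4. $d_{n-q},\dots,d_{n-1}$.

Items 2 and 3 have total $P'=(\bar cP+\sum|\delta_h|)/(m+1)$. The inserted differences in item 2 and the changes made in item 3 have total absolute size $O(\zeta r/H)$. In particular, $|P'-P|=O(\zeta r/H)$.

Position $w'$ by scaling the unused room at both ends of $[a,b]$ by the same factor:
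$$w'_H-a=\omega(z_n-a),\qquad b-w_1'=\omega(b-z_1),\qquad \omega=1-\frac{P'-P}{b-a-(z_1-z_n)} .$$
Then $w'\in[a,b]^H$, and $w'_H-z_n$ lies between $0$ and $P-P'$. By (6),
$$w_H'\ge z_n-P'>X+mP'.$$
The MV coefficients $c^*_l$ on items 1 and 4 are exactly those in $X$, and on items 2 and 3 they are at most $m$. Therefore $w'\in K^\downarrow_{\rm MV}$.

*The Jacobian.* The change from $w$ to the coordinates $(d_j,|\delta_h|,z_n)$ preserves volume. In these coordinates the map is triangular and injective. Its Jacobian is
$$\omega\,(m+1)^{-r}\Big(\frac{\bar c}{m+1}\Big)^{(2A+1)r}=(m+1)^{-r}e^{O(\zeta r)}.$$

*The density.* Match $z_j$ with $w'_j$ for $j\le q$, and with $w'_{j+r}$ for $j>q$. Each matched weight moves by $O(\zeta r/H)$. Since $\log p$ is Lipschitz, their joint density changes by a factor $e^{O(\zeta r)}$. Each of the other $r$ coordinates of $w'$ has density $p(u_*)e^{O(\zeta)}$.

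If $k_h\ge2$, the definition of a peak gives
$$p(w_h)\le \frac{u_*p(u_*)}{w_h}\le\frac12\,p(u_*)e^{O(\zeta)}.$$
If $k_h=0$, then $w_h\le\zeta$, which forces $a=0$ when $\eta$ is small. Since $u_*\le b$,
$$p(w_h)\le p(0)e^{O(\zeta)}\le\frac{2\Lambda_{\rm SA}}{\Lambda}\,p(u_*)e^{O(\zeta)}.$$

*Conclusion.* Change variables on each piece, and use $\mathbb P(w\in K_{\rm MV}^\downarrow)=\pi(\mathrm{MV})/H!$. Summing over the pieces gives
$$\frac{\mathbb P(w\in W)}{\pi(\mathrm{MV})}\le\frac{n!\,2^{r_+}(m+1)^r}{H!}\,2^{-r_+}\Big(\frac{2\Lambda_{\rm SA}}{\Lambda}\Big)^{r_0}e^{O(\zeta r)}=2^{-r_+}\Big(\frac{\Lambda_{\rm SA}}{\Lambda}\Big)^{r_0}e^{O(\zeta r)},$$
because $n!\,(m+1)^r/H!=2^{-r}e^{O(\zeta r)}$.

Let $\varrho=\max\{1/2,\Lambda_{\rm SA}/\Lambda\}<1$. Since $r\ge1$, the last expression is at most $\varrho\,e^{O(\zeta)}$ when $\eta$ is small. Thus, uniformly over $f\ne\mathrm{MV}$,
$$\pi(f)\le\big(\varrho\,e^{O(\zeta)}+o(1)\big)\,\pi(\mathrm{MV}).$$
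Let $H\to\infty$, and then let $\eta\to0$. ∎
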